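# Approximate Cluster Recovery from Labels with Unknown Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gamlath, Lattanzi, Norouzi-Fard and Svensson showed that noisy cluster labels make $k$-means easy to approximate under two specific noise processes whose rate is known. We show that the algorithm does not need to know the noise. Suppose that the labels of an optimal solution pass through an arbitrary, unknown, invertible confusion matrix. We give a polynomial-time $(1+o(1))$-approximation for $k$-means and $k$-median in every finite metric, and a polynomial-time approximation scheme for Euclidean $k$-means. The only assumption on the points is that every cluster has size at least a fixed polynomial in $k$, the conditioning of the matrix and the logarithm of the input size. The algorithm never estimates the matrix. We then show that rank governs what is possible. With exactly $k$ centers, rank $k-k^{\alpha}$ does not suffice for any constant $\alpha>0$. With $(1+\delta)k$ centers, rank $(1-o(1))k$ suffices and rank $(1-\alpha)k$ does not.

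**Keywords:** $k$-means, $k$-median, noisy labels, confusion matrix.

## 1. Introduction

In center-based clustering we are given a multiset $P$ of $n$ points and a set $F$ of $m$ candidate centers in a metric space. The task is to choose $C\subseteq F$ with $|C|\le k$ that minimizes
$$\mathrm{cost}(P,C)=\sum_{x\in P}\mathrm{dist}(x,C)^z .$$
The case $z=1$ is $k$-median and the case $z=2$ is $k$-means. In Euclidean $k$-means, $P\subset\mathbb R^d$ and every point of $\mathbb R^d$ is a candidate.

The approximation ratios for these problems have recently improved (Anand et al., 2026; OpenAI, 2026), but none of them has an approximation scheme unless P = NP (Jain et al., 2002; Awasthi et al., 2015). Gamlath et al. (2022) asked which kinds and amounts of label noise allow side information to overcome this barrier. Adversarial noise does not. They obtained a $(1+o(1))$-approximation for Euclidean $k$-means with large clusters in two stochastic models. In both, a label is redrawn with a known probability $\varepsilon$, either uniformly or in proportion to the cluster sizes.

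Their algorithms subtract the expected contribution of the noise, so they need to know it. The sources of labels that motivate the problem, human annotators and earlier stages of a learning pipeline, confuse some pairs of classes more than others, at unknown rates. The standard model for such a source is an unknown confusion matrix (Dawid and Skene, 1979). We study their question in that model.

**Our results and overview of techniques.** Let $O_1,\dots,O_k$ be an optimal clustering and let $M$ be a $k\times k$ row-stochastic matrix. Each $x\in O_i$ independently receives the label $\ell(x)=a$ with probability $M_{ia}$. The algorithm sees one label per point and is told nothing about $M$. We measure invertibility by
$$\gamma(M)=\min_{v\neq0}\frac{\|vM\|_1}{\|v\|_1}.$$
For invertible $M$, the number $1/\gamma(M)$ is the largest $\ell_1$ norm of a row of $M^{-1}$. For example:

- Both models of Gamlath et al. have $\gamma\ge(1-\varepsilon)/2$.
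- Any matrix with diagonal entries at least $1/2+\tau$ has $\gamma\ge2\tau$.
- A source that always reports a uniformly random *wrong* label has $\gamma\ge1/(2k)$.

Our main result is that every invertible matrix can be handled.

**Theorem 1.1** *(Informal version of Theorem 3.1 and Corollary 3.3) For every unknown invertible $M$, metric $k$-means and $k$-median can be $(1+\delta)$-approximated in time $\mathrm{poly}(n,m)$ if every cluster has $\Omega(k^2\log(mn)/(\gamma\delta)^2)$ points. Euclidean $k$-means can be $(1+\delta)$-approximated in time $d\cdot n^{O(1/\delta)}$ if every cluster has $\Omega(k^2\log n/(\gamma^2\delta^3))$ points.*

The algorithm maintains, for each label, a signed combination of all the candidate centers. The requirement that each combination sums to one is a system of only $k$ linear equations. Carathéodory's theorem turns it into a distribution over sets of $k$ centers. We define a linear loss under which this rounding costs nothing, and minimize that loss by online learning.

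The method applies to arbitrary losses in $[0,1]$, with no metric and no assumption on cluster sizes. There, $n=\widetilde O(k/(\gamma\delta)^2)$ points suffice for error $\delta$ per point (Corollary 3.4). This can be far fewer than the $k(k-1)$ parameters of $M$. The method also applies to side information over a larger alphabet, provided that the $k$ clusters induce linearly independent distributions (Corollary 3.5).

If $M$ is singular, different mixtures of clusters produce exactly the same label distribution. A few additional centers compensate for this.

**Theorem 1.2** *(Informal version of Theorem 4.1) Suppose that at most $O(\delta^6k)$ singular values of the unknown matrix $M$ are below $\sigma$, and that every cluster has $\mathrm{poly}(k,\log(mn),1/\sigma,1/\delta)$ points. Then one can find, in polynomial time, $(1+\delta)k$ centers of cost at most $(1+\delta)\mathrm{OPT}$.*

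The proof uses a second rounding procedure, under which no single candidate has much influence on the cost of the points. Finally, the assumptions on $M$ cannot be relaxed much.

**Theorem 1.3** *(Informal version of Theorem D.1) Unless NP = RP, for every constant $\alpha>0$ no polynomial-time algorithm beats the ratio $4/3$ in general metrics in any of these settings: $k$ centers and rank $k-k^\alpha$; $(1+\alpha/8)k$ centers and rank $(1-\alpha)k$; or full rank and clusters of size $\gamma^{-2+\alpha}\,\mathrm{poly}(k,\log(mn))$.*

**Related work.** The closest work is that of Gamlath et al. (2022). For uniform noise they need clusters of size $\max(\log^{200}n,k^{200}\log n)$. For their two matrices, their results remain stronger in two respects: they reach ratio $1+O(1/\log n)$ with continuous centers in polynomial time, and their size bound for proportional noise does not depend on $k$.

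When a small fraction $\varepsilon$ of each cluster is mislabeled adversarially, the known ratios are $1+O(\varepsilon)$ (Gamlath et al., 2022; Ergun et al., 2022; Nguyen et al., 2023; Cheng et al., 2026). Hebbar et al. (2026) apply online learning to $k$-median without labels and lose a constant factor. We know of no earlier approximation scheme for an unknown $M$, even when 99% of the labels are correct.

In classification, a known matrix is handled by correcting the loss with $M^{-1}$ (Natarajan et al., 2013; Patrini et al., 2017). An unknown matrix is usually estimated, under assumptions such as irreducibility (Katz-Samuels et al., 2019), sufficient scattering (Li et al., 2021) or agreement between nearest neighbors (Zhu et al., 2021). We use none of these assumptions. Kleinberg and Sandler (2004) used the same $\ell_1$ measure of independence to make near-optimal recommendations under an unknown mixture model. Bounding the number of components of a mixture by Carathéodory's theorem is classical (Lindsay, 1983). Other tools are credited where they are used.

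## 2. Center Selection from Noisy Labels

This section treats a problem with bounded losses and no geometry. Sections 3 and 4 use its solution as a black box. Throughout, $k,m,n\ge2$, and running times count operations on real numbers.

An instance of *noisy center selection* consists of sets $P$ and $F$, bounds $u(x)>0$, and losses $g(x,c)\in[0,u(x)]$. We are also given independent labels $\ell(x)\in[k]$ with unknown distributions. Write
$$g(x,C)=\min_{c\in C}g(x,c),\qquad G(C)=\sum_{x\in P}g(x,C),\qquad u(Q)=\sum_{x\in Q}u(x),$$
and let $W=u(P)$ and $U^2=\sum_{x\in P}u(x)^2$.

**Definition 2.1** *A $B$-decoder is a matrix $\beta\in\mathbb R^{k\times F}$ in which every row has sum $1$ and $\ell_1$ norm at most $B$. Its bias and total bias with respect to an assignment $o:P\to F$ are*
$$b_c(x)=\mathbb E[\beta_{\ell(x),c}]-\mathbf 1[c=o(x)],\qquad S=\sum_{c\in F}\Big(\sum_{x\in P}u(x)\,b_c(x)^2\Big)^{1/2}.$$

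The next theorem only needs a good decoder to exist.

**Theorem 2.2** *Fix an assignment $o$ and a $B$-decoder $\beta^*$ of total bias $S$ before the labels are drawn, and let $G^*=\sum_xg(x,o(x))$. There is a polynomial-time algorithm that is given the instance, the labels and $B$, and has each of the following guarantees with probability at least $1-1/n$.*

1. *If $S=0$, it outputs $C$ with $|C|\le k$ and $G(C)\le G^*+O\big(BU\sqrt{k\ln(mn)}\big)$.*
2. *Given also an integer $\Delta\in[k]$, it outputs $C$ with $|C|\le k+3\Delta$ and*
$$G(C)\le G^*+O\big(BU\sqrt{k\ln(mn)}+S\sqrt{kW}/\Delta\big).$$

### Overview of the techniques

If $M$ were known, $M^{-1}$ would give an unbiased decoder, and the sum $\sum_{x,c}\beta_{\ell(x),c}\,g(x,c)$ would estimate the cost of its centers. Minimizing this sum over all decoders fails for two reasons. A decoder may use many more than $k$ candidates. It may also appear cheap by putting negative weight on large losses. One construction solves both problems.

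**Definition 2.3** *A rounding of a decoder $\beta$ is an explicitly listed distribution $D$ over vectors $\lambda\in\mathbb R_{\ge0}^F$ such that $\beta\lambda=\mathbf 1$ always and $\mathbb E[\lambda_c]\le1$ for every $c$. Let $C_\lambda$ be the support of $\lambda$, which is nonempty, and define*
$$\bar g(x)=\mathbb E_{\lambda\sim D}[g(x,C_\lambda)],\qquad h_c(x)=\mathbb E_{\lambda\sim D}[\lambda_c\,g(x,C_\lambda)].$$

We will charge candidate $c$ the amount $h_c(x)$ in place of $g(x,c)$.

**Lemma 2.4** *Every rounding satisfies $0\le h_c(x)\le g(x,c)$. Moreover, $\sum_c\beta_{a,c}h_c(x)=\bar g(x)$ for every label $a$.*

**Proof** If $\lambda_c>0$ then $g(x,C_\lambda)\le g(x,c)$, so $h_c(x)\le\mathbb E[\lambda_c]\,g(x,c)\le g(x,c)$. Also $\sum_c\beta_{a,c}h_c(x)=\mathbb E[(\beta\lambda)_a\,g(x,C_\lambda)]=\bar g(x)$. ∎

So our decoder is charged exactly the expected loss of its rounding, whatever the signs of its entries. An unbiased decoder is charged at most $g(x,o(x))$ in expectation. Since the charge is linear in the decoder, an online learner can compete with every fixed decoder. It remains to find roundings with few centers.

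**Lemma 2.5** *For every decoder, a rounding with $|C_\lambda|\le k$ can be computed in deterministic polynomial time.*

**Proof** We maintain $y\ge0$ and $\alpha\ge0$ with $\beta y=\alpha\mathbf 1$, starting from $y=\mathbf 1$ and $\alpha=1$. While $\alpha>0$, the vector $y/\alpha$ is a nonnegative solution of the $k$ equations $\beta\lambda=\mathbf 1$. Compute a basic nonnegative solution $\lambda$ whose support is contained in that of $y$. It has at most $k$ nonzero entries. Give it probability
$$\theta=\min\Big(\alpha,\ \min_{c\in C_\lambda}y_c/\lambda_c\Big),$$
and replace $(y,\alpha)$ by $(y-\theta\lambda,\alpha-\theta)$. Each step makes $\alpha$ or a new coordinate of $y$ zero, so there are at most $m$ steps. At the end the probabilities sum to $1$ and $\mathbb E[\lambda]=\mathbf 1-y\le\mathbf 1$. ∎

To compete with a biased decoder we also need each $h_c$ to be close to $\bar g$. The following lemma is proved in Appendix B.

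**Lemma 2.6** *For every decoder, nonempty $Q\subseteq P$ and $\Delta\in[k]$, one can compute in deterministic polynomial time a rounding with $|C_\lambda|\le k+3\Delta$ and*
$$\sum_{x\in Q}\frac{(h_c(x)-\bar g(x))^2}{u(x)}\le\frac{24k}{\Delta^2}\,u(Q)\qquad\text{for all }c\in F.$$

### 2.1. Learning a decoder (proof of Theorem 2.2)

Following Kivinen and Warmuth (1997), we represent each signed row by two vectors of exponential weights. Set $\eta=\sqrt{8k\ln m}/U$.

**Algorithm 1: One run of SelectCenters.**

1. Order $P$ uniformly at random as $x_1,\dots,x_n$. Let $Q_t=\{x_t,\dots,x_n\}$.
2. For each label $a$, let $p_a^+$ and $p_a^-$ be uniform distributions on $F$.
3. For $t=1,\dots,n$:
   - Let $\beta^t$ have rows $\beta^t_a=\frac{B+1}2p_a^+-\frac{B-1}2p_a^-$.
   - Compute a rounding $D_t$ of $\beta^t$, with functions $\bar g^t$ and $h^t$. For part 1 use Lemma 2.5. For part 2 use Lemma 2.6 with $Q=Q_t$.
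   - For $a=\ell(x_t)$, multiply each $p_a^\pm(c)$ by $\exp(\mp\eta h^t_c(x_t))$ and normalize.
4. Return the set $C_\lambda$ of least loss $G$ among those appearing in $D_1,\dots,D_n$.

Let $\widehat G$ be the loss of the returned set. We bound it in four steps. In part 1, all terms that contain $S$ are read as zero.

**Bounding the regret.** The positive and negative parts of the row $\beta_a^*$ have masses $(\|\beta_a^*\|_1\pm1)/2$. Adding the same mass to one coordinate of both, we can write $\beta_a^*=\frac{B+1}2q_a^+-\frac{B-1}2q_a^-$ for probability vectors $q_a^\pm$.

Apply Lemma A.1 to $p_a^\pm$, with losses $\pm h^t(x_t)$, over the rounds in which $\ell(x_t)=a$. Summing over $a$ gives
$$\sum_t\big\langle\beta^t_{\ell(x_t)}-\beta^*_{\ell(x_t)},\,h^t(x_t)\big\rangle\le B\Big(\frac{k\ln m}\eta+\frac{\eta U^2}8\Big)\le BU\sqrt{k\ln m}.$$
Let $\mu(x)=\mathbb E[\beta^*_{\ell(x)}]$, and define a noise term and a bias term by
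$$X=\sum_t\big\langle\beta^*_{\ell(x_t)}-\mu(x_t),\,h^t(x_t)\big\rangle,\qquad Y=\sum_t\sum_cb_c(x_t)\big(h^t_c(x_t)-\bar g^t(x_t)\big).$$
Since $\sum_cb_c(x)=0$, we have $\sum_t\langle\beta^*_{\ell(x_t)},h^t(x_t)\rangle=\sum_th^t_{o(x_t)}(x_t)+X+Y$. The two parts of Lemma 2.4 now give, for every order and all labels,
$$\sum_t\bar g^t(x_t)\le G^*+X+Y+BU\sqrt{k\ln m}.\tag{1}$$

**Bounding $X$.** Fix the order. The vector $h^t(x_t)$ depends only on the labels of $x_1,\dots,x_{t-1}$. Given those labels, the $t$-th term of $X$ has mean zero and lies in an interval of length $2Bu(x_t)$. By Hoeffding's lemma, $\mathbb E[e^{\theta X}]\le e^{\theta^2B^2U^2/2}$ for all $\theta$.

Let $\bar X$ be the average of $X$ over all orders, which is a function of the labels. By Jensen's inequality, $\bar X$ satisfies the same moment bound. Hence, with probability at least $1-1/(2n)$,
$$\bar X\le BU\sqrt{2\ln(2n)}.\tag{2}$$
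From now on we fix labels that satisfy (2), and take expectations over the order. Given $x_1,\dots,x_{t-1}$, the rounding $D_t$ is determined and $x_t$ is uniform in $Q_t$.

**Bounding $Y$.** In part 1, $Y=0$. In part 2, Cauchy–Schwarz and Lemma 2.6 bound the conditional expectation of the $t$-th term of $Y$ by
$$\frac{\sqrt{24k}}{\Delta\,|Q_t|}\sum_c\Big(\sum_{x\in Q_t}u(x)b_c(x)^2\Big)^{1/2}u(Q_t)^{1/2}.$$
Each point lies in $Q_t$ with probability $|Q_t|/n$. By Cauchy–Schwarz again, this expression has expectation at most $S\sqrt{24kW}/(\Delta n)$. Therefore
$$\mathbb E[Y]\le5S\sqrt{kW}/\Delta.\tag{3}$$

**Bounding $\widehat G$.** Let $\mathcal C$ be the family of nonempty sets of at most $4k$ candidates, so $|\mathcal C|\le m^{4k}$. Define
$$\mathrm{dev}(Q)=\max_{C\in\mathcal C}\Big(\frac{G(C)}n-\frac1{|Q|}\sum_{x\in Q}g(x,C)\Big).$$
Every set in $D_t$ belongs to $\mathcal C$ and has loss at least $\widehat G$. Thus $\mathbb E[\bar g^t(x_t)]\ge\mathbb E[\widehat G]/n-\mathbb E[\mathrm{dev}(Q_t)]$. By Lemma A.2,
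$$\sum_t\mathbb E[\mathrm{dev}(Q_t)]\le\sum_{j=1}^nU\sqrt{\frac{32k\ln m}{jn}}\le12U\sqrt{k\ln m}.$$
Together with (1)–(3), this yields
$$\mathbb E[\widehat G]\le G^*+\Lambda,\qquad\text{where }\Lambda=15BU\sqrt{k\ln(mn)}+5S\sqrt{kW}/\Delta .$$

Finally, $G^*\le\sqrt n\,U\le\sqrt n\,\Lambda$. By Markov's inequality, one run has $\widehat G\le G^*+2\Lambda$ with probability at least $1/(\sqrt n+2)$. We return the best of $\lceil(\sqrt n+2)\ln(2n)\rceil$ runs with independent orders. They all fail with probability at most $1/(2n)$. ∎

## 3. Invertible Noise Model

Our guarantees do not need the labels to come from an optimal solution. A *reference solution* is any partition $O_1,\dots,O_k$ of $P$ with centers $o_1,\dots,o_k\in F$. We write $o(x)=o_i$ for $x\in O_i$, and
$$R=\sum_{x\in P}\mathrm{dist}(x,o(x))^z,\qquad s=\min_i|O_i|.$$
The labels are generated from this partition through $M$. Below, $K$ denotes a sufficiently large absolute constant and $\delta\in(0,1]$.

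**Theorem 3.1** *There is an algorithm that is given only $P$, $F$, the distances, $k$ and the labels, runs in time $\mathrm{poly}(n,m)$, and has the following guarantee. If $\gamma=\gamma(M)>0$ and*
$$s\ge Kk^2\ln(mn)/(\gamma\delta)^2,$$
*then with probability at least $1-1/n$ it outputs at most $k$ centers of cost at most $(1+\delta)R$.*

Distances are unbounded, so we truncate them before applying Theorem 2.2. The next lemma is proved in Appendix C.

**Lemma 3.2** *Let $R>0$. Given $s$, a number $\widehat R\in[R,2R]$ and $f\in(0,4\widehat R]$, one can compute in polynomial time, without using the labels, losses $g$ and bounds $u$ such that:*

1. *$W\le18\widehat R+16kf$ and $U^2\le160(18\widehat R+16kf)\widehat R/s$.*
2. *Any nonempty $C\subseteq F$ with $G(C)\le G^*+E$ can be extended in polynomial time, by at most $(R+E)/f$ centers, to a set of cost at most $R+E$.*

**Proof of Theorem 3.1** If $R=0$, the points occupy at most $k$ locations of $F$, and we output those. Assume $R>0$.

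Let $N=M^{-1}$. Its rows sum to $1$ because $M\mathbf 1=\mathbf 1$. They have $\ell_1$ norm at most $1/\gamma$ because $\|N_aM\|_1=1$. Hence
$$\beta^*_{a,c}=\sum_{j:\,o_j=c}N_{aj}$$
is a $B$-decoder for $B=\lceil1/\gamma\rceil$. For $x\in O_i$ we have $\mathbb E[N_{\ell(x),j}]=(MN)_{ij}=\mathbf 1[i=j]$, so $S=0$.

Suppose first that $s$, $B$ and $\widehat R$ are known. Apply Lemma 3.2 with $f=4\widehat R$, which gives $U=O(R\sqrt{k/s})$. Part 1 of Theorem 2.2 returns at most $k$ centers with $G(C)\le G^*+E$, where
$$E=O\Big(\frac{kR}{\gamma}\sqrt{\frac{\ln(mn)}s}\Big)\le\delta R.$$
Since $(R+E)/f<1$, the extension in Lemma 3.2 adds no center. Thus $\mathrm{cost}(P,C)\le(1+\delta)R$.

The three parameters can be enumerated. Both $s$ and $B$ lie in $[n]$. The value $R$ is within a factor $n$ of its largest term, so some number $2^j\mathrm{dist}(x,c)^z$ with $0\le j\le\lceil\log_2n\rceil$ is a valid $\widehat R$. We try all choices and keep the cheapest output. ∎

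**Corollary 3.3** *In Euclidean $k$-means, let the labels come from an optimal clustering through an unknown invertible $M$. If $s\ge Kk^2\ln n/(\gamma^2\delta^3)$, then a $(1+\delta)$-approximation can be found in time $d\cdot n^{O(1/\delta)}$ with probability at least $1-1/n$.*

**Proof** Let $F$ consist of all averages of $j=\lceil3/\delta\rceil$ input points, with repetition. Then $m\le n^j$. The average of $j$ independent uniform points of a cluster, used as its center, has expected cost $1+1/j$ times that of the centroid (Inaba et al., 1994). So $F$ contains centers for the optimal partition with $R\le(1+\delta/3)\mathrm{OPT}$. Apply Theorem 3.1 with $\delta/3$. ∎

For bounded losses no truncation is needed. The same decoder $\beta^*$ and Theorem 2.2 with $u\equiv1$ give the following.

**Corollary 3.4** *For arbitrary losses $g(x,c)\in[0,1]$, any reference solution, and any unknown $M$ with $\gamma(M)\ge\gamma$, one can find in polynomial time, with probability at least $1-1/n$, at most $k$ centers with $G(C)\le G^*+O\big(\sqrt{nk\ln(mn)}/\gamma\big)$.*

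The side information need not consist of cluster names.

**Corollary 3.5** *Let $M$ be an unknown $k\times q$ row-stochastic matrix with $\|vM\|_2\ge\sigma\|v\|_2$ for all $v$, where $\sigma\in(0,1]$. If $s\ge Kk^7q\ln(mn)/(\sigma\delta)^2$, then the conclusion of Theorem 3.1 holds with probability at least $1-2/n$.*

**Proof** We map the $q$ labels to $k$ labels at random. Let $Z$ be a $q\times(k-1)$ standard Gaussian matrix. Let $J$ be a $(k-1)\times k$ matrix whose rows are orthonormal and orthogonal to $\mathbf 1$. The matrix
$$T=\frac1k\Big(\mathbf 1\mathbf 1^\top+\frac{ZJ}{\|Z\|_F}\Big)$$
is row-stochastic. Passing each label independently through $T$ produces labels with confusion matrix $MT$.

The vectors $vM$ with $\sum_iv_i=0$ form a $(k-1)$-dimensional space, on which $Z$ acts as a square Gaussian matrix. A $j\times j$ standard Gaussian matrix has least singular value at most $\xi$ with probability at most $2.35\,\xi\sqrt j$ (Sankar et al., 2006). Also $\|Z\|_F\le2\sqrt{qk}$ with probability at least $3/4$. Taking $\xi=1/(10\sqrt k)$, with probability at least $1/2$ every $v$ of sum zero satisfies
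$$\|vMT\|_1\ge\frac{\|vMZ\|_2}{k\|Z\|_F}\ge\gamma_0\|v\|_1,\qquad\gamma_0=\frac{\sigma}{20k^{2.5}\sqrt q}.$$
If $v$ has sum $t$, subtracting $t$ from one coordinate shows that $\|vMT\|_1\ge\gamma_0\|v\|_1-2|t|$. We also have $\|vMT\|_1\ge|t|$. Hence $\gamma(MT)\ge\gamma_0/3$. Apply Theorem 3.1 for $\lceil\log_2n\rceil$ independent choices of $Z$ and keep the best output. ∎

## 4. Singular Noise Model

We return to $k\times k$ matrices and allow a small constant fraction of the singular values to vanish. An unbiased decoder need no longer exist, so we use part 2 of Theorem 2.2.

**Theorem 4.1** *Let $\sigma\in(0,1]$, and let $r$ be the number of singular values of the unknown matrix $M$ that are smaller than $\sigma$. Suppose that*
$$r\le\delta^6k/K\qquad\text{and}\qquad s\ge Kk^3\ln(mn)/(\sigma^2\delta^3).$$
*Then, given $\delta$, one can find in time $\mathrm{poly}(n,m)$, with probability at least $1-1/n$, at most $(1+\delta)k$ centers of cost at most $(1+\delta)R$.*

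The candidates of Corollary 3.3 extend this theorem to Euclidean $k$-means. For the proof we construct a decoder by weighted least squares.

**Lemma 4.2** *For any bounds $u$, there is a $(4k/\sigma)$-decoder whose total bias with respect to $o$ is at most $\sqrt{8rW}$.*

**Proof** Let $\pi_i=\frac12\big(u(O_i)/W+1/k\big)$, and give $\mathbb R^k$ the inner product $\sum_i\pi_iv_iv'_i$, with norm $\|\cdot\|_\pi$. Let $V$ be spanned by the left singular vectors of $M$ with singular value at least $\sigma$. Let $v_j$ be the $\pi$-orthogonal projection onto $V$ of the standard basis vector $e_j$, and let $w_j=v_j-e_j$.

The vectors $e_j/\sqrt{\pi_j}$ form an orthonormal basis and $V$ has codimension $r$. Therefore $\sum_j\|w_j\|_\pi^2/\pi_j=r$. By Cauchy–Schwarz, $\sum_j\|w_j\|_\pi\le\sqrt r$.

Since all $\pi_i\ge1/(2k)$, we have $\|v_j\|_2\le\sqrt{2k}\,\|v_j\|_\pi\le\sqrt{2k\pi_j}$. Choose $y_j$ with $My_j=v_j$ and $\|y_j\|_2\le\sqrt{2k\pi_j}/\sigma$. Then $\sum_j\|y_j\|_2\le\sqrt2\,k/\sigma$.

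Put $y_0=\mathbf 1-\sum_{j\ge1}y_j$, $o_0=o_1$, and $w_0=My_0=-\sum_{j\ge1}w_j$. Let column $c$ of $\beta^*$ be $\sum_{j\ge0:\,o_j=c}y_j$. Each row of $\beta^*$ has sum $1$ and $\ell_1$ norm at most $1+2\sqrt2\,k/\sigma\le4k/\sigma$.

For $x\in O_i$ the bias is $b_c(x)=\sum_{j\ge0:\,o_j=c}w_j(i)$. As $u(O_i)\le2W\pi_i$, we get
$$S\le\sqrt{2W}\sum_{j\ge0}\|w_j\|_\pi\le\sqrt{8rW}.\qquad∎$$

**Proof of Theorem 4.1** We also run the algorithm of Theorem 3.1. This handles $R=0$. It handles $r=0$ too, because then $\gamma(M)\ge\sigma/\sqrt k$.

Otherwise $r\ge1$, so $\delta k\ge K\ge12$. Take $f=4\widehat R/(\delta k)$, $\Delta=\lfloor\delta k/6\rfloor$ and $B=\lceil4k/\sigma\rceil\le n$. Lemma 3.2 gives $W=O(R/\delta)$ and $U=O(R/\sqrt{\delta s})$. By Lemma 4.2 and part 2 of Theorem 2.2, we find at most $k+\delta k/2$ centers with $G(C)\le G^*+E$, where
$$E=O\bigg(R\sqrt{\frac{k^3\ln(mn)}{\sigma^2\delta s}}+\frac R{\delta^2}\sqrt{\frac rk}\bigg)\le\delta R.$$
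The extension in Lemma 3.2 adds at most $2R/f\le\delta k/2$ centers. We enumerate $s$, $B$ and $\widehat R$ as before, and keep the cheapest output that has at most $(1+\delta)k$ centers. ∎

## References

A. Anand, M. Charikar, V. Cohen-Addad, R. Gao, F. Grandoni, E. Lee, A. Sharma, and E. van Wijland. Spectral dual fitting for k-means. arXiv:2607.14654, 2026.

P. Awasthi, M. Charikar, R. Krishnaswamy, and A. K. Sinop. The hardness of approximation of Euclidean k-means. *SoCG*, 2015.

N. Bansal. On a generalization of iterated and randomized rounding. *STOC*, 2019.

D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific J. Math.*, 1956.

K. Cheng, S. Song, G. Mo, and H. Ding. Sample-and-search: An effective algorithm for learning-augmented k-median clustering in high dimensions. arXiv:2603.10721, 2026.

A. P. Dawid and A. M. Skene. Maximum likelihood estimation of observer error-rates using the EM algorithm. *Applied Statistics*, 1979.

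J. Ergun, Z. Feng, S. Silwal, D. Woodruff, and S. Zhou. Learning-augmented k-means clustering. *ICLR*, 2022.

U. Feige. A threshold of ln n for approximating set cover. *J. ACM*, 1998.

Y. Freund and R. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *JCSS*, 1997.

B. Gamlath, S. Lattanzi, A. Norouzi-Fard, and O. Svensson. Approximate cluster recovery from noisy labels. *COLT*, 2022.

A. Hebbar, R. Ge, A. Kumar, and D. Panigrahi. Learning-augmented algorithms for k-median via online learning. arXiv:2603.18157, 2026.

M. Inaba, N. Katoh, and H. Imai. Applications of weighted Voronoi diagrams and randomization to variance-based k-clustering. *SoCG*, 1994.

K. Jain, M. Mahdian, and A. Saberi. A new greedy approach for facility location problems. *STOC*, 2002.

J. Katz-Samuels, G. Blanchard, and C. Scott. Decontamination of mutual contamination models. *JMLR*, 2019.

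J. Kivinen and M. Warmuth. Exponentiated gradient versus gradient descent for linear predictors. *Information and Computation*, 1997.

J. Kleinberg and M. Sandler. Using mixture models for collaborative filtering. *STOC*, 2004.

X. Li, T. Liu, B. Han, G. Niu, and M. Sugiyama. Provably end-to-end label-noise learning without anchor points. *ICML*, 2021.

B. Lindsay. The geometry of mixture likelihoods: A general theory. *Ann. Statist.*, 1983.

R. Mettu and C. G. Plaxton. The online median problem. *SIAM J. Comput.*, 2003.

N. Natarajan, I. Dhillon, P. Ravikumar, and A. Tewari. Learning with noisy labels. *NeurIPS*, 2013.

T. Nguyen, A. Chaturvedi, and H. L. Nguyen. Improved learning-augmented algorithms for k-means and k-medians clustering. *ICLR*, 2023.

OpenAI. The approximation threshold for metric k-median. Preprint, github.com/openai/math, 2026.

G. Patrini, A. Rozza, A. Menon, R. Nock, and L. Qu. Making deep neural networks robust to label noise: A loss correction approach. *CVPR*, 2017.

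A. Sankar, D. Spielman, and S.-H. Teng. Smoothed analysis of the condition numbers and growth factors of matrices. *SIAM J. Matrix Anal. Appl.*, 2006.

Z. Zhu, Y. Song, and Y. Liu. Clusterability as an alternative to anchor points when learning with noisy labels. *ICML*, 2021.

## Appendix A. Basic Results

The results in this appendix are standard. Hoeffding's lemma states that a random variable $X$ with values in an interval of length $L$ satisfies $\ln\mathbb E[e^{\theta X}]\le\theta\,\mathbb E[X]+\theta^2L^2/8$.

**Lemma A.1 (Exponential weights; Freund and Schapire, 1997)** *Let $l_1,l_2,\ldots\in\mathbb R^m$, where the entries of $l_t$ lie in an interval of length $u_t$. Let $p_t(c)\propto\exp(-\eta\sum_{t'<t}l_{t'}(c))$. Then for every probability vector $q$,*
$$\sum_t\langle p_t-q,l_t\rangle\le\frac{\ln m}\eta+\frac\eta8\sum_tu_t^2.$$

**Proof** The potential $\ln\sum_c\exp(-\eta\sum_{t'\le t}l_{t'}(c))$ starts at $\ln m$. By Hoeffding's lemma, round $t$ adds at most $-\eta\langle p_t,l_t\rangle+\eta^2u_t^2/8$ to it. Its final value is at least $-\eta\sum_t\langle q,l_t\rangle$. ∎

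**Lemma A.2 (Sampling without replacement)** *Let $\mathcal F$ be a finite family of functions on $P$ with $|\varphi(x)|\le u(x)$, and let $Q$ be a uniformly random subset of $j$ points. Then*
$$\mathbb E\max_{\varphi\in\mathcal F}\Big(\frac1n\sum_{x\in P}\varphi(x)-\frac1j\sum_{x\in Q}\varphi(x)\Big)\le U\sqrt{\frac{8\ln|\mathcal F|}{jn}}.$$

**Proof** Draw $y_1,\dots,y_j$ independently and uniformly from $P$, and complete the set of drawn points uniformly to a set $Q$ of size $j$. By symmetry, $Q$ is uniform, and given $Q$ each $y_i$ is uniform in $Q$. By Jensen's inequality it therefore suffices to prove the bound for the independent sample.

Symmetrization bounds that expectation by $\frac2j\mathbb E\max_\varphi\sum_i\xi_i\varphi(y_i)$, where the $\xi_i$ are independent uniform signs. Given the sample, each of these sums is sub-Gaussian with variance parameter $\sum_iu(y_i)^2$. Their maximum has expectation at most $\big(2\ln|\mathcal F|\sum_iu(y_i)^2\big)^{1/2}$. Finally, $\mathbb E\sum_iu(y_i)^2=jU^2/n$. ∎

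## Appendix B. Rounding with Low Influence: Proof of Lemma 2.6

Give the functions on $Q$ the inner product $\langle\varphi,\psi\rangle=\sum_{x\in Q}u(x)\varphi(x)\psi(x)/u(Q)$. Let $L_\lambda(x)=g(x,C_\lambda)/u(x)$, so that $\|L_\lambda\|\le1$. The *influence* of $c$ under a rounding $D$ is
$$I_c(D)=\mathbb E_{\lambda\sim D}[(\lambda_c-1)L_\lambda]=(h_c-\bar g)/u.$$
It is linear in $D$. It has norm at most $1$, since $h_c$ and $\bar g$ both lie in $[0,u]$.

Put $\iota=\sqrt{6k}/\Delta$. We must find a rounding with $|C_\lambda|\le k+3\Delta$ and $\|I_c\|\le2\iota$ for all $c$. We first control the influences in one direction, using a martingale form of iterated rounding in the spirit of Bansal (2019).

**Lemma B.1** *Given functions $(\varphi_c)_{c\in F}$ with $\sum_c\|\varphi_c\|\le1$, one can compute in deterministic polynomial time a rounding $D$ with $|C_\lambda|\le k+3\Delta$ and $\sum_c\langle\varphi_c,I_c(D)\rangle\le\iota$.*

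**Proof** Let $p_c=\Delta(\|\varphi_c\|+1/m)$, so $\sum_cp_c\le2\Delta$. We use the variables $y_c=p_c\lambda_c$ and start from $y=p$, that is, from $\lambda=\mathbf 1$. Define the linear map $Av=\sum_cv_c\varphi_c/p_c$. Each of its columns has norm at most $1/\Delta$.

Call $c$ *active* if $0<y_c<1$. Suppose that there are $j>k+\Delta$ active coordinates. Consider the vectors $v$ supported on them with
$$\sum_cv_c=0\qquad\text{and}\qquad\sum_c\beta_{a,c}\,v_c/p_c=0\quad\text{for all }a\in[k].$$
They form a space of dimension at least $j-k-1\ge\Delta$. The sum of $\|Av\|^2$ over an orthonormal basis of this space is at most $j/\Delta^2$. So some basis vector $v$ satisfies
$$\|Av\|^2\le\frac{j}{\Delta^2(j-k-1)}\le\frac{k+\Delta+1}{\Delta^3}\le\kappa,\qquad\text{where }\kappa=\frac{3k}{\Delta^3}.$$
Move $y$ along $v$ or along $-v$ until an active coordinate reaches $0$ or $1$. Choose the two probabilities so that the mean of $y$ is unchanged.

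This step preserves $\beta\lambda=\mathbf 1$, nonnegativity and $\sum_cy_c$. Since it has mean zero and $\|Av\|^2\le\kappa\|v\|_2^2$, it does not increase the expectation of
$$\Phi(y)=\|A(y-p)\|^2-\kappa\|y-p\|_2^2.$$
Inactive coordinates never move. Hence after at most $m$ steps, at most $k+\Delta$ coordinates are active. At most $2\Delta$ coordinates have $y_c\ge1$, so $|C_\lambda|\le k+3\Delta$. Also $\mathbb E[\lambda]=\mathbf 1$.

To make the procedure deterministic, we maintain the whole distribution of $y$ and apply one step to every unfinished atom in each round. After each round, Carathéodory's theorem lets us reweight the atoms so that at most $m+2$ remain, with $\mathbb E[y]$ and $\mathbb E[\Phi]$ unchanged.

At the end $\mathbb E[\Phi]\le0$. A coordinate that moves stays in $[0,1]$ and has mean $p_c$, so its variance is at most $p_c$. Therefore
$$\mathbb E\Big\|\sum_c(\lambda_c-1)\varphi_c\Big\|^2=\mathbb E\|A(y-p)\|^2\le2\Delta\kappa=\iota^2.$$
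It follows that $\sum_c\langle\varphi_c,I_c(D)\rangle=\mathbb E\big\langle\sum_c(\lambda_c-1)\varphi_c,\,L_\lambda\big\rangle\le\iota$. ∎

**Proof of Lemma 2.6** We use the averaging argument of Blackwell (1956). In the product space indexed by $F$, let $\mathcal K=\{I:\|I_c\|\le\iota\text{ for all }c\}$. Let $D_1$ be given by Lemma B.1 with $\varphi=0$.

Given $D_1,\dots,D_j$, let $\bar I_j$ be the influence vector of their uniform mixture, which is again a rounding. Let $Z$ be the projection of $\bar I_j$ onto $\mathcal K$, and let $\varphi=\bar I_j-Z$. If $\varphi=0$ we stop.

The projection shrinks each long component to length $\iota$, so $\langle\varphi,Z\rangle=\iota\sum_c\|\varphi_c\|$. Lemma B.1, applied to $\varphi/\sum_c\|\varphi_c\|$, gives $D_{j+1}$ with $\langle\varphi,I(D_{j+1})-Z\rangle\le0$. Hence
$$(j+1)^2\,\mathrm{dist}(\bar I_{j+1},\mathcal K)^2\le\|j\varphi+I(D_{j+1})-Z\|^2\le j^2\,\mathrm{dist}(\bar I_j,\mathcal K)^2+4m.$$
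By induction, $\mathrm{dist}(\bar I_j,\mathcal K)^2\le4m/j$. After $\lceil4m/\iota^2\rceil\le mk$ steps, every component of $\bar I_j$ has norm at most $2\iota$. ∎

## Appendix C. Truncating the Distances: Proof of Lemma 3.2

We use a variant of the radii and the greedy scan of Mettu and Plaxton (2003). Let $\mathrm{Ball}(c,t)$ be the multiset of points of $P$ at distance at most $t$ from $c$. Define
$$\rho(c)=\min\{t>0:t^z|\mathrm{Ball}(c,t)|\ge f\},\qquad H(x)=\min_{c\in F}\big(\mathrm{dist}(x,c)+2\rho(c)\big).$$
Let $\tau=(10\widehat R/s)^{1/z}$ and $L(x)=\max(H(x)-2\tau,0)$. We clip distances to the interval $[L(x),H(x)]$:
$$g(x,c)=\min\big(H(x),\max(L(x),\mathrm{dist}(x,c))\big)^z-L(x)^z,\qquad u(x)=H(x)^z-L(x)^z>0.$$

**Bounding $W$ and $U$.** Let $R_i$ be the cost of $O_i$ with center $o_i$, and let $\tau_i=(2(f+R_i)/|O_i|)^{1/z}\le\tau$. By Markov's inequality, at least half of $O_i$ lies within distance $\tau_i$ of $o_i$. Hence $\rho(o_i)\le\tau_i$, and for $x\in O_i$,
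$$H(x)\le\mathrm{dist}(x,o_i)+2\tau_i\qquad\text{and}\qquad L(x)\le\mathrm{dist}(x,o_i).\tag{4}$$
Since $H(x)^z\le2\,\mathrm{dist}(x,o_i)^z+8\tau_i^z$, we obtain
$$W\le\sum_xH(x)^z\le18R+16kf.$$
Also $u(x)\le zH(x)^{z-1}\min(H(x),2\tau)$. For $z\in\{1,2\}$ this gives
$$u(x)^2\le z^2H(x)^z(2\tau)^z\le160\,H(x)^z\widehat R/s.$$
Summing over $x$ proves part 1.

**Extending $C$.** Let $T=\sum_x\min(\mathrm{dist}(x,C),H(x))^z$. By the definition of $g$ and by (4),
$$T\le G(C)+\sum_xL(x)^z\le G^*+\sum_xL(x)^z+E\le R+E.$$
Start with $C'=C$ and scan $F$ in nondecreasing order of $\rho$. Add $c$ to $C'$ whenever $\mathrm{dist}(c,C')>2\rho(c)$. Once scanned, a candidate $c$ is within $2\rho(c)$ of $C'$. So at the end $\mathrm{dist}(x,C')\le H(x)$ for all $x$, and $\mathrm{cost}(P,C')\le T$.

To count the added centers, consider the moment just before some $c$ is added, and let $x\in\mathrm{Ball}(c,\rho(c))$. Then $\mathrm{dist}(x,C)\ge\mathrm{dist}(x,C')>\rho(c)$. Let $c'$ attain the minimum in $H(x)$.

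- If $c'$ was scanned before $c$, then $H(x)\ge\mathrm{dist}(x,C')>\rho(c)$.
- Otherwise, $H(x)\ge2\rho(c')\ge\rho(c)$.

Thus the ball contributes at least $\rho(c)^z|\mathrm{Ball}(c,\rho(c))|\ge f$ to $T$. These balls are disjoint, because a center $c$ added after $c''$ satisfies $\mathrm{dist}(c,c'')>2\rho(c)\ge\rho(c)+\rho(c'')$. So at most $T/f$ centers are added. ∎

## Appendix D. Hardness Results

The following bounds hold in general metrics, for $z=1$ and $z=2$, even if $M$ is known and the reference solution is optimal. They concern the worst matrix of each kind. Particular singular matrices may be easier.

**Theorem D.1** *Fix $\alpha\in(0,1)$ and $A\ge1$, and let $s_0=(k\ln(mn))^A$. Unless NP = RP, no polynomial-time algorithm achieves cost below $\frac43\mathrm{OPT}$ with probability $2/3$ in any of the following settings.*

1. *It opens $k$ centers, all but $k^\alpha$ singular values of $M$ equal $1$, and $s\ge s_0$.*
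2. *It opens $(1+\alpha/8)k$ centers, all but $\alpha k$ singular values of $M$ equal $1$, and $s\ge s_0$.*
3. *It opens $k$ centers, $M$ is invertible, and $s\ge s_0\,\gamma(M)^{-2+\alpha}$.*

**Proof** Consider a family of nonempty subsets of a universe of size $n_0$, and an integer $k_0\ge2$. By Feige (1998), it is NP-hard to distinguish the YES case, in which $k_0$ sets cover the universe, from the NO case, in which any $k_0$ sets cover at most $2/3$ of it.

We use the usual reduction to clustering (Jain et al., 2002). Let $t$ be a sufficiently large polynomial in the input size. Place $k_0t$ points at each element, for a total of $N=n_0k_0t$, and make each set a candidate. An element is at distance $1$ from the sets that contain it and at distance $3$ from the others. Distinct elements, and distinct sets, are at distance $2$.

In the YES case there is a solution of cost $N$ in which each of the $k_0$ sets serves at least $t$ points. In the NO case, averaging shows that at most $5k_0/4$ sets cover at most $5/6$ of the universe, so they cost at least $4N/3$.

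For parts 1 and 2 we pad the instance, as in Theorem F.1 of Gamlath et al. (2022). Take $k=\lceil k_0^{1/\alpha}\rceil$ in part 1 and $k=\lceil k_0/\alpha\rceil$ in part 2. Add $k-k_0$ locations, each at distance $3$ from everything else and each holding one candidate and $N$ points. A solution of cost below $4N/3$ must open all of them, which leaves at most $5k_0/4$ centers for the original instance. So the optimum is $N$ in the YES case, and no permitted solution costs less than $4N/3$ in the NO case. For large $t$, the YES solution has $s\ge t\ge s_0$.

Let the first $k_0$ rows of $M$ be uniform on the first $k_0$ labels, and let $M$ be the identity on the added clusters. Then $k_0-1$ singular values are $0$ and the others are $1$. The labels can be sampled without knowing a cover. Running the algorithm and checking its cost therefore decides Feige's problem with one-sided error.

For part 3 use no padding, so $k=k_0$. Let
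$$M=\theta I+\frac{1-\theta}k\mathbf 1\mathbf 1^\top,\qquad\theta^2=\frac1{100kN}.$$
Then $\gamma(M)\ge\theta/2$, so $\gamma(M)^{-2+\alpha}\le(400k^2n_0t)^{1-\alpha/2}$. The size condition thus holds for a large enough polynomial $t$.

Each label has $\chi^2$-divergence $\theta^2(k-1)$ from a uniform label. Hence the Kullback–Leibler divergence of all labels from independent uniform labels is at most $1/100$. By Pinsker's inequality, their total variation distance is below $0.1$. In the YES case, the algorithm run on uniform labels therefore finds cost below $4N/3$ with probability at least $1/2$. In the NO case it never does. ∎
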